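\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{booktabs}
\usepackage[top=1in, bottom=1in, left=1.25in, right=1.25in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\iu}{\mathrm{i}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{Rotated Lopsided HSS Iteration Method and the Optimal Convergence Factor for a Class of Complex Symmetric Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
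We study the system $(W+\iu T)x=b$ with $W$ real symmetric positive definite and $T$ real symmetric, possibly indefinite. For nonsingular $T$, we sharpen the convergence theorem of Zhang and Wang for the lopsided HSS (LHSS) method, replacing their eigenvalue ratio by $\xi=\rho(T^{-1}W)$. We then construct a rotated LHSS method, whose steps solve a real system with matrix $T+V$. Here $V$ is any real symmetric matrix for which $T+V$ is nonsingular. Suppose that, in some two-by-two partition, $W$ is block diagonal and the diagonal blocks of $T$ are semidefinite of opposite signs. Then an explicit indefinite $V$ gives the convergence factor $\sqrt2-1$ per real solve, whatever the eigenvalues of $T$, whereas the LHSS and GSOR factors can be arbitrarily close to one. A corresponding bound holds for every partition. Finally, if only $\rho(T^{-1}W)\le\xi$ is known, we prove that the best dimension-independent factor per real solve is exactly $\xi/(1+\sqrt{1+\xi^2})$. The lower bound covers all adaptive randomized methods that access $T$ through a dimension-independent number of products and real linear systems in which $T$ occurs once.
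\end{abstract}

\section{Introduction}

The subject of this paper is the linear system
\begin{equation}\label{eq:system}
Ax=b,\qquad A=W+\iu T\in\mathbb{C}^{n\times n},
\end{equation}
in which $W,T\in\R^{n\times n}$ are symmetric and $W$ is positive definite. The difficult case is that of an indefinite $T$. It is typical of damped time-harmonic problems, where $W$ represents the losses and $T$ is the difference of a stiffness term and a mass term. We measure work in \emph{real solves}, that is, real systems involving $T$ with one real right-hand side. We measure errors in the norm $\|x\|_W=(x^*Wx)^{1/2}$.

Many splitting methods reduce \eqref{eq:system} to real systems. The MHSS and PMHSS methods \cite{MHSS,PMHSS}, which descend from the HSS method \cite{HSS}, were designed for semidefinite $T$. The GSOR method \cite{GSOR} allows any symmetric $T$. Its optimal factor per pair of real subsystems is $q(\rho(W^{-1}T))^2$, where
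\begin{equation}\label{eq:q}
q(\tau)=\frac{\tau}{1+\sqrt{1+\tau^2}}.
\end{equation}
The preconditioned GSOR method \cite{PGSOR} first multiplies the system by a complex scalar, and achieves a factor of at most $(\sqrt2-1)^2$ for positive semidefinite $T$. For the indefinite case there are also methods that write the indefinite term as a difference of definite matrices \cite{APS}, and block preconditioners; see \cite{MS} and its references.

Zhang and Wang \cite{ZW} analyzed a lopsided HSS (LHSS) iteration for nonsingular indefinite $T$. Their main theorem bounds its spectral radius in terms of the largest eigenvalue $\lambda_{\max}$ of $W$ and the smallest modulus $\mu_{\min}$ of an eigenvalue of $T$. The optimized bound is $\lambda_{\max}/(\lambda_{\max}^2+\mu_{\min}^2)^{1/2}$. With $W$ as preconditioner it becomes $\xi/\sqrt{1+\xi^2}$, where $\xi=\rho(T^{-1}W)$.

We improve this result in three ways. First, we give a smaller, attained bound for LHSS itself (Theorem~\ref{thm:LHSS}). Second, we rotate the system by a matrix rather than a scalar, which gives a convergent method for every nonsingular real symmetric matrix $T+V$ (Theorem~\ref{thm:RLHSS}). A block diagonal indefinite $V$ yields a bound that involves neither $\mu_{\min}$ nor $\|T\|_2$ (Theorem~\ref{thm:block}). In particular, the factor $\sqrt2-1$ of the semidefinite case extends to indefinite $T$ with $T_{11}\succeq0\succeq T_{22}$, provided that $W_{12}=0$. Third, when only the extreme eigenvalues of $T^{-1}W$ are known, we determine the optimal dimension-independent factor among all real splitting methods in the sense of Definition~\ref{def:method} (Theorem~\ref{thm:lower}).

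The acceleration that we use is the cyclic Chebyshev method of Golub and Varga \cite{GV}. When $V$ is a multiple of $W$, the resulting factor is that of GSOR after a scalar rotation, and we do not claim it as new. The new points are the matrix rotation and the proof of optimality. Lower bounds for linear systems are known for matrix--vector products, both for deterministic methods \cite{Nem} and for randomized ones \cite{BHSW,DEM,Shamir,CEMMU}. Those results do not cover solves with adaptively chosen matrices $T+V$, whose answers depend nonlinearly on $T$.

Section~\ref{sec:2} treats the LHSS method, and Section~\ref{sec:3} the rotated method. Section~\ref{sec:4} proves optimality, with two lemmas deferred to the appendix. Section~\ref{sec:5} compares the bounds on examples.

\section{A sharp bound for the lopsided HSS iteration method}\label{sec:2}

For nonsingular $T$ and $\alpha>0$, the LHSS scheme of \cite{ZW} is
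\begin{equation*}
\begin{cases}
(\alpha I+W)x^{(k+\frac12)}=(\alpha I-\iu T)x^{(k)}+b,\\
Tx^{(k+1)}=\iu Wx^{(k+\frac12)}-\iu b.
\end{cases}
\end{equation*}
Its iteration matrix is $G(\alpha)=\iu T^{-1}W(\alpha I+W)^{-1}(\alpha I-\iu T)$, and \cite[Theorem 2.1]{ZW} states that
\[
\rho(G(\alpha))\le\sigma(\alpha):=\frac{\sqrt{1+\alpha^2/\mu_{\min}^2}}{1+\alpha/\lambda_{\max}}.
\]
We always have $\xi\le\lambda_{\max}/\mu_{\min}$, and the quotient of the two sides can be arbitrarily large.

\begin{thm}\label{thm:LHSS}
Let $W$ be symmetric positive definite and let $T$ be symmetric and nonsingular. Put $\xi=\rho(T^{-1}W)$ and $\phi(t)=\sqrt{1+\xi^2t^2}/(1+t)$. Then, for every $\alpha>0$,
\[
\rho(G(\alpha))\le\hat\sigma(\alpha):=\max\left\{\phi\Big(\frac{\alpha}{\lambda_{\max}}\Big),\ \phi\Big(\frac{\alpha}{\xi\mu_{\min}}\Big)\right\}\le\sigma(\alpha),
\]
and the last inequality is strict if $\xi<\lambda_{\max}/\mu_{\min}$. Moreover:\\
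(i) if $\xi\le1$, then $\hat\sigma(\alpha)<1$ for all $\alpha>0$;\\
(ii) if $\xi>1$, then $\hat\sigma(\alpha)<1$ exactly when $\alpha<2\xi\mu_{\min}/(\xi^2-1)$;\\
(iii) for all positive values with $\xi\le\lambda_{\max}/\mu_{\min}$, some pair $W,T$ with $T$ indefinite has these values and satisfies $\rho(G(\alpha))=\hat\sigma(\alpha)$ for all $\alpha>0$.
\end{thm}

\begin{proof}
We have $TG(\alpha)T^{-1}=(I+\alpha W^{-1})^{-1}(I+\iu\alpha T^{-1})$. If $y$ is a unit eigenvector of this matrix, its eigenvalue is
\[
\lambda=\frac{1+\iu\alpha t}{1+\alpha w},\qquad t=y^*T^{-1}y,\quad w=y^*W^{-1}y .
\]
Here $w\ge1/\lambda_{\max}$ and $|t|\le1/\mu_{\min}$. Also $|t|\le\xi w$, since $\|W^{1/2}T^{-1}W^{1/2}\|_2=\xi$. If $w\ge1/(\xi\mu_{\min})$, then $|\lambda|\le\phi(\alpha/(\xi\mu_{\min}))$. Otherwise $|\lambda|\le\phi(\alpha w)$ with $\alpha w\in[\alpha/\lambda_{\max},\alpha/(\xi\mu_{\min})]$. The function $\phi$ decreases on $[0,\xi^{-2}]$ and increases afterwards, so its maximum on this interval is at an endpoint. Hence $|\lambda|\le\hat\sigma(\alpha)$.

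Compared with $\sigma(\alpha)$, the first term of the maximum has the same denominator and a smaller numerator, and the second has the same numerator and a larger denominator, with equality only if $\xi\mu_{\min}=\lambda_{\max}$. For $t>0$, the inequality $\phi(t)<1$ is equivalent to $t(\xi^2-1)<2$, which gives (i) and (ii). For (iii), take $W=\diag(\lambda_{\max},\xi\mu_{\min})$ and $T=\diag(\lambda_{\max}/\xi,-\mu_{\min})$.
\end{proof}

\begin{remark}
The preconditioned method (PLHSS) with a positive definite preconditioner is LHSS after a congruence, and a congruence does not change $\xi$. So Theorem~\ref{thm:LHSS} also sharpens \cite[Theorem 3.1]{ZW}. If $\xi\le1$, PLHSS converges for every such preconditioner and every $\alpha>0$. On the other hand, $\min\phi=\xi/\sqrt{1+\xi^2}$. By (iii), a smaller worst-case factor requires a different iteration.
\end{remark}

\section{The rotated LHSS iteration method}\label{sec:3}

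From now on $T$ may be singular. Let $V$ be a real symmetric matrix, of any inertia, such that $T+V$ is nonsingular. Define
\[
S=W^{-1}V,\qquad M=T+V,\qquad N=W-TS,\qquad K=M^{-1}N .
\]
Multiplying $A$ on the right by $I+\iu S$ gives
\begin{equation}\label{eq:rotation}
A(I+\iu S)=N+\iu M .
\end{equation}
The factor $I+\iu S$ is nonsingular because $S$ has real eigenvalues. Write $b-Ax^{(0)}=f+\iu g$ and $x=x^{(0)}+(I+\iu S)(u_*+\iu v_*)$ with real vectors $f,g,u_*,v_*$. Then \eqref{eq:system} becomes
\begin{equation}\label{eq:real}
Mv_*=Nu_*-f,\qquad Mu_*=g-Nv_* .
\end{equation}
For $V=0$, relaxing both equations simultaneously with weight $\alpha/(1+\alpha)$ is the PLHSS method with preconditioner $W$. We relax them alternately instead, with Chebyshev weights as in \cite{GV}. Given $\tau>0$, let $q=q(\tau)$ and
\begin{equation}\label{eq:weights}
c_j=\tfrac12\big(q^{-j}+(-q)^j\big),\qquad \omega_1=1,\qquad \omega_j=\frac{2c_{j-1}}{\tau c_j}\quad(j\ge2).
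\end{equation}

\begin{algorithm}[htbp]
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}
\caption{Rotated LHSS (RLHSS) iteration method}\label{alg:RLHSS}
\begin{algorithmic}[1]
\Require $b$, $x^{(0)}$, $V$, $\tau$, $k$
\Ensure $x^{(k)}$
\State Compute $f+\iu g=b-Ax^{(0)}$ and set $u=v=0$
\For{$j=1,\dots,k$}
\If{$j$ is odd}
\State Solve $Mh=Nu-f$ and set $v\gets(1-\omega_j)v+\omega_jh$
\Else
\State Solve $Mh=g-Nv$ and set $u\gets(1-\omega_j)u+\omega_jh$
\EndIf
\EndFor
\State \Return $x^{(k)}=x^{(0)}+(I+\iu S)(u+\iu v)$
\end{algorithmic}
\end{algorithm}

Each step takes one real solve with the symmetric matrix $M$, and products with $W$, $T$ and $S$. The matrix $N$ is not symmetric in general, but $K$ is self-adjoint in a suitable inner product.

\begin{thm}\label{thm:RLHSS}
Let $W,T,V$ be real symmetric, with $W$ positive definite and $T+V$ nonsingular. Then $K$ has real eigenvalues. If $\tau>0$ and $\tau\ge\rho(K)$, the RLHSS method satisfies
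\begin{equation}\label{eq:upper}
\|x-x^{(k)}\|_W\le\frac{2\sqrt{1+q^2}}{1-q^{2k-2}}\;q^{k-1}\,\|x-x^{(0)}\|_W,\qquad q=q(\tau),\quad k\ge2 .
\end{equation}
\end{thm}

\begin{proof}
Let $H=W+VW^{-1}V$, which is positive definite. Since $N=H-MS$, the matrix
\[
HK=HM^{-1}H-V-VW^{-1}VW^{-1}V
\]
is symmetric. Thus $K$ is self-adjoint in the $H$-inner product, with spectrum in $[-\tau,\tau]$. Furthermore $(I+\iu S)^*W(I+\iu S)=H$, so
\begin{equation}\label{eq:isometry}
\|(I+\iu S)(u+\iu v)\|_W^2=\|u\|_H^2+\|v\|_H^2\qquad(u,v\in\R^n).
\end{equation}

Let $e_0=u_*$. After step $j$, let $e_j=v_*-v$ if $j$ is odd and $e_j=u_*-u$ if $j$ is even. By \eqref{eq:real},
\[
e_1=Ke_0,\qquad e_j=(1-\omega_j)e_{j-2}+(-1)^{j-1}\omega_jKe_{j-1}\quad(j\ge2).
\]
From $q^{-1}-q=2/\tau$ we get $c_0=1$, $c_1=1/\tau$ and $c_j=(2/\tau)c_{j-1}+c_{j-2}$. Hence $1-\omega_j=c_{j-2}/c_j$, and
\[
c_je_j=c_{j-2}e_{j-2}+(-1)^{j-1}\,2(K/\tau)\,c_{j-1}e_{j-1}.
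\]
By induction, $c_je_j=(-1)^{\lfloor j/2\rfloor}C_j(K/\tau)e_0$, where $C_j$ is the Chebyshev polynomial of the first kind. Therefore
\[
\|e_j\|_H\le\frac{\|e_0\|_H}{c_j}\le\frac{2q^j}{1-q^{2j}}\|e_0\|_H\qquad(j\ge1).
\]
By \eqref{eq:isometry}, $\|x-x^{(k)}\|_W^2=\|e_k\|_H^2+\|e_{k-1}\|_H^2$ and $\|e_0\|_H\le\|x-x^{(0)}\|_W$. This gives \eqref{eq:upper}.
\end{proof}

We consider two choices of $V$. The first is the scalar rotation used in \cite{GSOR,PGSOR}. Fix angles with
\begin{equation}\label{eq:angles}
\theta_-\le0\le\theta_+,\qquad 0<\theta_+-\theta_-<\pi,
\end{equation}
and put $\theta_0=(\theta_++\theta_-)/2$ and $\varphi=(\theta_+-\theta_-)/2$, so that $|\theta_0|\le\varphi<\pi/2$. Let $\mathcal C(\theta_-,\theta_+)$ be the class of pairs $(W,T)$ such that every eigenvalue of $W^{-1}T$ equals $\cot\theta$ for some nonzero $\theta\in[\theta_-,\theta_+]$. Every pair with $T$ nonsingular and indefinite lies in such a class, with $\tan\theta_\pm$ the extreme eigenvalues of $T^{-1}W$. The condition $\rho(T^{-1}W)\le\xi$ corresponds to $\theta_\pm=\pm\arctan\xi$.

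\begin{cor}\label{cor:scalar}
Let $(W,T)\in\mathcal C(\theta_-,\theta_+)$, $V=(\tan\theta_0)W$ and $\tau=\tan\varphi$. Then $M$ is nonsingular and \eqref{eq:upper} holds with $q=\tan(\varphi/2)$.
\end{cor}

\begin{proof}
An eigenvalue $\cot\theta$ of $W^{-1}T$ gives the eigenvalue $\cos(\theta-\theta_0)/(\sin\theta\cos\theta_0)\ne0$ of $W^{-1}M$ and the eigenvalue $\tan(\theta-\theta_0)\in[-\tau,\tau]$ of $K$.
\end{proof}

A scalar rotation needs a gap in the spectrum of $W^{-1}T$, possibly around infinity. The second choice needs none. Partition the unknowns into two groups, and write $W=(W_{ij})_{i,j=1}^2$ and $T=(T_{ij})_{i,j=1}^2$. For every partition there are $\beta\ge0$ and $0\le\gamma<1$ with
\begin{equation}\label{eq:blocks}
T_{11}\succeq-\beta W_{11},\qquad T_{22}\preceq\beta W_{22},\qquad \big\|W_{11}^{-1/2}W_{12}W_{22}^{-1/2}\big\|_2\le\gamma .
\end{equation}
The conditions on $T_{11}$ and $T_{22}$ are one-sided, and there is no condition on $T_{12}$.

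\begin{thm}\label{thm:block}
Let $W$ be symmetric positive definite, let $T$ be symmetric, and assume \eqref{eq:blocks}. Set
\[
\alpha=\beta+\sqrt{1+\beta^2-\gamma^2},\qquad V=\alpha\begin{pmatrix}W_{11}&0\\0&-W_{22}\end{pmatrix},\qquad \tau=\frac{\alpha}{1-\gamma}.
\]
Then $M=T+V$ is nonsingular and $\rho(K)\le\tau$, so \eqref{eq:upper} holds. In particular, if $W_{12}=0$ and $T_{11}\succeq0\succeq T_{22}$, it holds with $\alpha=\tau=1$ and $q=\sqrt2-1$.
\end{thm}

\begin{proof}
A simultaneous congruence of $W,T,V$ changes $K$ by a similarity. We may therefore assume that $W_{11}$ and $W_{22}$ are identity matrices. With $J=\diag(I,-I)$, we then have
\[
V=\alpha J,\qquad W=I+B,\qquad JB=-BJ,\qquad \|B\|_2\le\gamma .
\]
We use the familiar device of negating the second block row \cite{BG}. The symmetric part of $JT$ is $\diag(T_{11},-T_{22})\succeq-\beta I$. Since $\alpha>\beta$, the symmetric part of $JM$ is positive definite, so $M$ is nonsingular.

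Let $E=S^2=\alpha^2(I-B^2)^{-1}$. This matrix is symmetric, commutes with $J$ and $B$, and satisfies
\[
0\prec E\preceq\bar eI,\qquad \bar e:=\frac{\alpha^2}{1-\gamma^2}\le\tau^2 .
\]
As $K$ has real eigenvalues, it suffices to show that $\kappa M-N$ is nonsingular for real $\kappa$ with $|\kappa|>\tau$. For such $\kappa$, the matrix $\kappa I+S$ has the inverse $(\kappa I-S)(\kappa^2I-E)^{-1}$. Hence
\[
\kappa M-N=T(\kappa I+S)+W(\kappa S-I)=(T+X)(\kappa I+S),
\]
where
\[
X=\big[\alpha(\kappa^2+1)J-\kappa(I+B)(I+E)\big](\kappa^2I-E)^{-1}.
\]
The matrix $JB(I+E)(\kappa^2I-E)^{-1}$ is skew-symmetric. So the symmetric part of $J(T+X)$ is bounded below by
\[
-\beta I+\big[\alpha(\kappa^2+1)I-|\kappa|(I+E)\big](\kappa^2I-E)^{-1}=F(E)(\kappa^2I-E)^{-1},
\]
with $F(e)=(\alpha-\beta)\kappa^2-(1+e)|\kappa|+\alpha+\beta e$. The function $F$ is decreasing because $|\kappa|>\beta$. The relation $\alpha^2-2\alpha\beta=1-\gamma^2$ gives
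\[
1+\bar e=\frac{2\alpha(\alpha-\beta)}{1-\gamma^2},\qquad \alpha+\beta\bar e=\frac{\alpha^2(\alpha-\beta)}{1-\gamma^2}.
\]
Consequently
\[
F(\bar e)=(\alpha-\beta)\Big(|\kappa|-\frac{\alpha}{1-\gamma}\Big)\Big(|\kappa|-\frac{\alpha}{1+\gamma}\Big)>0 .
\]
Thus $J(T+X)$ has positive definite symmetric part, and $\kappa M-N$ is nonsingular.
\end{proof}

\begin{remark}
In Theorem~\ref{thm:block}, $M$ has no nonzero entries outside the pattern of $A$. It is quasi-definite, so each of its symmetric permutations has an $LDL^{\top}$ factorization with diagonal $D$ \cite{Vanderbei}. If $W_{12}=0$, then $S=\alpha\diag(I,-I)$, and the solve with $M$ is the only solve in a step. Otherwise each product with $S$ takes an additional solve with $W$.
\end{remark}

\begin{remark}
The method induces the preconditioner $\mathcal P=\iu M(I+\iu S)^{-1}$. By \eqref{eq:rotation},
\[
\mathcal P^{-1}A=(I+\iu S)(I-\iu K)(I+\iu S)^{-1}.
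\]
This matrix has its eigenvalues on the segment $1+\iu[-\tau,\tau]$, and it has a $W$-orthonormal basis of eigenvectors. Up to a scalar, the case $V=0$ is the preconditioner of \cite[Theorem 4.1]{ZW}.
\end{remark}

\section{Optimality among real splitting methods}\label{sec:4}

Theorem~\ref{thm:block} shows that a matrix rotation can be far better than every scalar one. One may ask whether, without a given partition, a good $V$ could be drawn at random or learned during the iteration. We prove that this does not improve the worst-case factor, even in a much larger class of methods.

\begin{defn}\label{def:method}
A \emph{real splitting method with $k$ solves and $p$ products} is given $W$, $b$, $x^{(0)}$ and the parameters of the problem class. It obtains information about $T$ in at most $k+p$ steps. In each step it chooses an integer $\ell$, matrices $P\in\R^{\ell\times\ell}$, $Q\in\R^{\ell\times n}$, $R\in\R^{n\times\ell}$ and a vector $h\in\R^\ell$. It receives
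\begin{equation}\label{eq:query}
y=(P+QTR)^{-1}h\qquad\text{and}\qquad TRy,
\end{equation}
or is told that $P+QTR$ is singular. Steps with $Q=0$ are \emph{products}. At most $k$ steps, the \emph{solves}, have $Q\ne0$. All choices and the output $\hat x\in\mathbb C^n$ are Borel functions of the earlier answers and an independent random seed.
\end{defn}

Work that does not involve $T$, such as solving with $W$, is free. The definition includes LHSS, PLHSS with a given preconditioner or with $T$, PMHSS with a given preconditioner, GSOR and RLHSS, as well as their Krylov subspace accelerations. It also allows a different dense nonsymmetric $V$ at each step, bordered systems and Galerkin projections. It excludes complex solves, and matrices such as $W+TW^{-1}T$ in which $T$ occurs twice; these solve \eqref{eq:system} directly.

\begin{thm}\label{thm:lower}
Fix angles satisfying \eqref{eq:angles}, integers $k,p\ge0$ and $\varepsilon\in(0,1)$, and let $q=\tan(\varphi/2)$. The following holds for all sufficiently large $n$. For every symmetric positive definite $W\in\R^{n\times n}$ and every real splitting method with $k$ solves and $p$ products, there are $T$, $b$ and $x^{(0)}\ne x$ such that $(W,T)\in\mathcal C(\theta_-,\theta_+)$ and
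\begin{equation}\label{eq:lower}
\|x-\hat x\|_W\ge(1-\varepsilon)\,q^{k+1}\,\|x-x^{(0)}\|_W
\end{equation}
with probability at least $1-\varepsilon$. If $\theta_-<0<\theta_+$, then $T$ can be taken nonsingular and indefinite.
\end{thm}

We draw $T$ at random and study its law given the answers, as was done for matrix--vector products in \cite{SER,BHSW}. There, the unexplored part of the matrix keeps a law of the original type. Here each solve multiplies its density by a determinant, as in the Kac--Rice formula. We first describe the random system and state two lemmas.

A congruence reduces the theorem to $W=I$. Let $Z$ be a real symmetric matrix of order $n$ with density proportional to $\exp(-\nu\tr Z^2/4)$, where $\nu=n+n^{3/4}$. The estimate $\Pr(\|Z\|_2>2\sqrt{n/\nu}+t)\le2e^{-\nu t^2/4}$ \cite[Theorem II.11]{DS} shows that $\Pr(\|Z\|_2\le2)\to1$. With $c=\cos\theta_0$, $s=\sin\theta_0$ and $\tau=\tan\varphi$, set
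\[
K=\tfrac{\tau}{2}Z,\qquad T=(cI-sK)(sI+cK)^{-1}.
\]
Almost surely $T$ is defined and nonsingular. An eigenvalue $\tan\psi$ of $K$ gives the eigenvalue $\cot(\theta_0+\psi)$ of $T$. Thus $(I,T)\in\mathcal C(\theta_-,\theta_+)$ with probability tending to one. If $\theta_-<0<\theta_+$, Wigner's semicircle law shows that $T$ is also indefinite with probability tending to one.

Let $b$ be a fixed real unit vector and let $x^{(0)}=ce^{\iu\theta_0}b$. Since $A=e^{-\iu\theta_0}(K+\iu I)(sI+cK)^{-1}$, we have
\begin{equation}\label{eq:target}
x-x^{(0)}=e^{2\iu\theta_0}\zeta\,\chi,\qquad \chi=(Z-\zeta I)^{-1}b,\qquad \zeta=-2\iu/\tau .
\end{equation}
So the task is to approximate $\chi$ with small relative error. With $w=(sI+cK)^{-1}Ry$, the step \eqref{eq:query} is equivalent to
\begin{equation}\label{eq:queryZ}
\left[\begin{pmatrix}P&cQ\\R&-sI\end{pmatrix}-\frac\tau2\begin{pmatrix}sQ\\cI\end{pmatrix}Z\begin{pmatrix}0&I\end{pmatrix}\right]\begin{pmatrix}y\\w\end{pmatrix}=\begin{pmatrix}h\\0\end{pmatrix}.
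\end{equation}
Its answer carries the same information as $(y,w,Zw)$, because $w=sRy+cTRy$ and $Kw=cRy-sTRy$.

Consider a deterministic method, padded to exactly $L=k+p$ steps. Let $w_j$ be the vector $w$ of step $j$, with $w_j=0$ if the system is singular. Let $\mathcal U_j=\operatorname{span}\{w_1,\dots,w_j\}$, and let $\Pi_j$ be the orthogonal projector onto $\mathcal U_j^\perp$. The first $j$ answers determine $Z$ on $\mathcal U_j$. The remaining part of $Z$ is its compression $Y_j$ to $\mathcal U_j^\perp$, which we identify with a matrix through a measurably chosen orthonormal basis.

We say that a real polynomial $\Delta$ on the symmetric matrices has \emph{order at most $j$} if $t\mapsto\Delta(Y+tE)$ has degree at most $j\operatorname{rank}E$ for all symmetric $Y$ and $E$.

\begin{lem}\label{lem:posterior}
Given the first $j$ answers, $Y_j$ almost surely has a density proportional to $|\Delta_j(Y)|\exp(-\nu\tr Y^2/4)$, where $\Delta_j$ is a nonzero polynomial of order at most $j$ that depends on these answers.
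\end{lem}

For nonreal $z$, put $\Gamma_j(z)=(Y_j-zI)^{-1}$. Let $m(z)$ be the Stieltjes transform of the semicircle law on $[-2,2]$, that is, the root of $m^2+zm+1=0$ with $|m|<1$. This equation gives
\begin{equation}\label{eq:m}
\frac{\im m(z)}{\im z}=\frac{|m(z)|^2}{1-|m(z)|^2},\qquad m(\zeta)=-\iu q,\qquad \lim_{\eta\downarrow0}|m(z_0+\iu\eta)|=1\quad(-2\le z_0\le2).
\end{equation}
Below, $o(1)$ denotes a quantity that tends to zero in probability as $n\to\infty$, uniformly over deterministic methods with $L$ steps.

\begin{lem}\label{lem:isotropy}
Fix a nonreal $z$ and $0\le j\le L$. Let $\mathcal G\subset\mathcal U_j^\perp$ be a real subspace of dimension at most $L+3$ that is determined by the first $j$ answers. Then, uniformly over $r,\tilde r\in\mathcal G+\iu\mathcal G$,
\begin{align}
r^\top\Gamma_j(z)\tilde r&=m(z)\,r^\top\tilde r+o(1)\|r\|_2\|\tilde r\|_2,\label{eq:iso1}\\
\|\Gamma_j(z)r\|_2^2&=\Big(\frac{|m(z)|^2}{1-|m(z)|^2}+o(1)\Big)\|r\|_2^2 .\label{eq:iso2}
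\end{align}
\end{lem}

Both lemmas are proved in the appendix. The uniformity in $r$ and $\tilde r$ allows these vectors to depend on all of $Z$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Write $\|\cdot\|=\|\cdot\|_2$, $\Gamma_j=\Gamma_j(\zeta)$ and $\chi_j=\Pi_j\chi$. The subspace
\[
\mathcal F_j=\Pi_j\big(\operatorname{span}\{b\}+Z\mathcal U_j\big)
\]
has dimension at most $j+1$ and is determined by the first $j$ answers. Projecting the equation $(Z-\zeta I)\chi=b$ gives
\[
\chi_j=\Gamma_jr_j,\qquad r_j=\Pi_jb-\Pi_jZ(I-\Pi_j)\chi\in\mathcal F_j+\iu\mathcal F_j .
\]
When $\|Z\|\le2$, we have $\|r_j\|\le1+2/|\zeta|$. By \eqref{eq:iso2},
\begin{equation}\label{eq:norm}
q^2\|r_j\|^2=(1-q^2)\|\chi_j\|^2+o(1),\qquad \|\chi\|^2=\frac{q^2}{1-q^2}+o(1).
\end{equation}
We track the decrease of $\|\chi_j\|$. Nothing changes if $\mathcal U_{j+1}=\mathcal U_j$. Otherwise let $u=\Pi_jw_{j+1}/\|\Pi_jw_{j+1}\|$, and let $\vartheta\le1$ be the norm of the projection of $u$ onto $\mathcal F_j$. Then
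\begin{equation}\label{eq:pyth}
\|\chi_{j+1}\|^2=\|\chi_j\|^2-|u^\top\Gamma_jr_j|^2 .
\end{equation}

\medskip\noindent\emph{(a) An arbitrary step.}
Let $r\in\mathcal F_j$ be a real unit vector, and write $r=au+r'$ with $a=u^\top r$ and $r'=\Pi_{j+1}r$. Both $r'$ and $v=\Pi_{j+1}Zu$ lie in $\mathcal F_{j+1}$, and $\|v\|\le\|Z\|$. Put
\[
\delta=a-v^\top\Gamma_{j+1}r',\qquad g=u^\top\Gamma_ju,\qquad \lambda=u^\top\Gamma_jr .
\]
Block inversion of $Y_j-\zeta I$ with respect to $\operatorname{span}\{u\}\oplus\mathcal U_{j+1}^\perp$ gives
\[
\lambda=g\delta,\qquad r^\top\Gamma_jr=r'^\top\Gamma_{j+1}r'+g\delta^2 .
\]
Now apply \eqref{eq:iso1} both before and after the step. Uniformly in $r$,
\[
\lambda\delta=-\iu q\,a^2+o(1),\qquad \delta=a+\iu q\,v^\top r'+o(1).
\]
Let $\epsilon=o(1)$ bound both error terms. The numbers $a$ and $v^\top r'$ are real, so $|a|\le|\delta|+\epsilon$. Hence $|\lambda||\delta|\le q|a||\delta|+2\epsilon$. If $|\delta|>\sqrt\epsilon$, this gives $|\lambda|\le q|a|+2\sqrt\epsilon$. Otherwise $|\lambda|=|g||\delta|\le\sqrt\epsilon/|\zeta|$. In both cases,
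\begin{equation}\label{eq:key}
|u^\top\Gamma_jr|\le q\,|u^\top r|+o(1)\|r\|\qquad\text{uniformly over } r\in\mathcal F_j .
\end{equation}

If $\mathcal F_j\ne\{0\}$, choose a real unit vector $e\in\mathcal F_j$ such that the projection of $u$ onto $\mathcal F_j$ is $\vartheta e$. The real and imaginary parts of $r_j-(e^\top r_j)e$ lie in $\mathcal F_j$ and are orthogonal to $u$. Applying \eqref{eq:key} to these two vectors and to $e$, we obtain
\[
|u^\top\Gamma_jr_j|\le q\vartheta\|r_j\|+o(1).
\]
This is trivially true if $\mathcal F_j=\{0\}$. With \eqref{eq:norm} and \eqref{eq:pyth}, it yields
\begin{equation}\label{eq:step}
\|\chi_{j+1}\|^2\ge\big(1-(1-q^2)\vartheta^2\big)\|\chi_j\|^2-o(1)\ge q^2\|\chi_j\|^2-o(1).
\end{equation}

\medskip\noindent\emph{(b) A product.}
We show that $\vartheta=o(1)$ if step $j+1$ has $Q=0$. In this case $y=P^{-1}h$ is determined by the first $j$ answers, and
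\[
(Z-z_0I)w_{j+1}=\frac{2}{c\tau}Ry,\qquad z_0=-\frac{2\tan\theta_0}{\tan\varphi}\in[-2,2].
\]
Therefore $f=(Y_j-z_0I)u$ lies in $\mathcal G=\mathcal F_j+\operatorname{span}\{\Pi_jRy\}$, to which Lemma~\ref{lem:isotropy} applies. Fix $\eta>0$, and let $z=z_0+\iu\eta$ and $m=m(z)$. The spectral theorem gives $\|\Gamma_j(z)f\|\le\|u\|=1$. By \eqref{eq:iso2}, it follows that $|m|\|f\|\le\sqrt{1-|m|^2}+o(1)$. Since $u=\Gamma_j(z)(f-\iu\eta u)$, every real unit vector $r\in\mathcal F_j$ satisfies
\begin{align*}
|r^\top u|&\le|r^\top\Gamma_j(z)f|+\eta\|\Gamma_j(z)r\|\\
&\le|m|\|f\|+\sqrt{\eta\im m}+o(1)\le\sqrt{1-|m|^2}+\sqrt\eta+o(1).
\end{align*}
By \eqref{eq:m}, the first two terms on the right tend to zero with $\eta$. Hence $\vartheta=o(1)$, and \eqref{eq:step} gives $\|\chi_{j+1}\|^2\ge\|\chi_j\|^2-o(1)$.

\medskip\noindent\emph{(c) The output.}
At most $k$ steps are solves, so (a) and (b) give $\|\chi_L\|^2\ge q^{2k}\|\chi\|^2-o(1)$. Let $\hat\chi=(\hat x-x^{(0)})/(e^{2\iu\theta_0}\zeta)$. Let $\mathcal G$ be spanned by $\mathcal F_L$ and the real and imaginary parts of $\Pi_L\hat\chi$. By \eqref{eq:iso1}, the projection of $\chi_L=\Gamma_Lr_L$ onto $\mathcal G+\iu\mathcal G$ has norm $q\|r_L\|+o(1)$. Since $\Pi_L\hat\chi$ lies in this space, \eqref{eq:norm} gives
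\[
\|\chi-\hat\chi\|^2\ge\|\chi_L\|^2-q^2\|r_L\|^2-o(1)=q^2\|\chi_L\|^2-o(1)\ge\big(q^{2k+2}-o(1)\big)\|\chi\|^2 .
\]
By \eqref{eq:target}, the event that $T$ has the stated properties and \eqref{eq:lower} holds has probability greater than $1-\varepsilon$ for large $n$, uniformly over deterministic methods. Averaging over the seed extends this to randomized methods. Fubini's theorem then provides a fixed $T$ as required.
\end{proof}

Let $\mathcal E_k$ be the infimum of all numbers $\mathcal E$ with the following property: for some $p$ and every $n$, there is a real splitting method with $k$ solves and $p$ products that achieves $\|x-\hat x\|_W\le\mathcal E\|x-x^{(0)}\|_W$ with probability at least $1/2$, for every system in the class and every $x^{(0)}$.

\begin{cor}\label{cor:optimal}
For $k\ge2$,
\[
q^{k+1}\le\mathcal E_k\le\frac{2\sqrt{1+q^2}}{1-q^{2k-2}}\,q^{k-1},\qquad\text{and hence}\qquad \lim_{k\to\infty}\mathcal E_k^{1/k}=q,
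\]
in each of the following cases:\\
(i) the class $\mathcal C(\theta_-,\theta_+)$, with $q=\tan\frac{\theta_+-\theta_-}{4}$;\\
(ii) the class of pairs with $T$ nonsingular and indefinite and $\rho(T^{-1}W)\le\xi$, with $q=q(\xi)$;\\
(iii) the class of partitioned pairs satisfying \eqref{eq:blocks} with $\gamma=0$, with $q=q\big(\beta+\sqrt{1+\beta^2}\big)$.
\end{cor}

\begin{proof}
The upper bounds come from Corollary~\ref{cor:scalar} and Theorem~\ref{thm:block}. The lower bounds in (i) and (ii) follow from Theorem~\ref{thm:lower} as $\varepsilon\to0$. For (iii), take $W=\diag(W_1,1)$ and $T=\diag(T_1,-1)$ with $(W_1,T_1)\in\mathcal C(0,\frac\pi2+\arctan\beta)$, and extend $b$ and $x^{(0)}$ by a zero. Then \eqref{eq:blocks} holds with $\gamma=0$, and every solve or product for $T$ is simulated by one for $T_1$. Theorem~\ref{thm:lower} applies with $\tan\varphi=\beta+\sqrt{1+\beta^2}$.
\end{proof}

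\begin{remark}
Theorem~\ref{thm:lower} allows $W=\lambda_{\max}I$. So if only the bounds $\|W\|_2\le\lambda_{\max}$ and $\|T^{-1}\|_2\le1/\mu_{\min}$ of \cite[Theorem 2.1]{ZW} are given, the optimal factor per real solve is
\[
\frac{\lambda_{\max}}{\mu_{\min}+\sqrt{\lambda_{\max}^2+\mu_{\min}^2}} .
\]
The lower bound is a worst-case statement, with $k$ and $p$ fixed, $n$ large and no bound on $\|T\|_2$. It does not rule out faster convergence on particular spectra.
\end{remark}

\section{Examples}\label{sec:5}

The figures in this section are evaluations of the formulas above, not results of numerical experiments.

\begin{example}
Table~\ref{tab:counts} lists numbers of real solves for a worst-case error reduction of $10^{-8}$ when $\rho(T^{-1}W)\le\xi$. The first row uses the factor $\xi/\sqrt{1+\xi^2}$ of \cite{ZW}, with two real solves per iteration.
\end{example}

\begin{table}[htbp]
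\centering
\caption{Real solves for an error reduction of $10^{-8}$ in the $W$-norm.}\label{tab:counts}
\begin{tabular}{lrrr}
\toprule
&$\xi=1$&$\xi=10$&$\xi=100$\\
\midrule
PLHSS, preconditioner $W$, optimal $\alpha$&108&7406&$\approx7.4\times10^5$\\
RLHSS with $V=0$, by \eqref{eq:upper}&23&196&1947\\
Lower bound, by Corollary~\ref{cor:optimal}(ii)&20&184&1842\\
\midrule
RLHSS, if also $W_{12}=0$ and $T_{11}\succeq0\succeq T_{22}$&23&23&23\\
\bottomrule
\end{tabular}
\end{table}

\begin{example}
Let $n$ be even, $W=I$ and $T=\left(\begin{smallmatrix}0&F\\F^\top&0\end{smallmatrix}\right)$. Put $\theta_j=(2j-1)\pi/(2n)$, and let the square matrix $F$ have the singular values $\cot\theta_j$, $1\le j\le n/2$. The eigenvalues of $T$ are then $\cot\theta_j$, $1\le j\le n$. Thus $\xi=\cot\frac{\pi}{2n}$, and the optimal PLHSS factor with preconditioner $W$ is $\cos\frac\pi{2n}$.

For every $\theta_0$, some $\theta_j-\theta_0$ lies within $\pi/(2n)$ of $\pi/2$ modulo $\pi$. So every admissible scalar rotation has $\rho(K)\ge\cot\frac\pi{2n}$. By \cite[Theorem 2]{GSOR}, the GSOR factor per real solve after any such rotation is at least $\tan(\frac\pi4-\frac\pi{4n})$, which tends to one. Theorem~\ref{thm:block} gives the factor $\sqrt2-1$ for every $n$.
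\end{example}

\begin{example}
A damped piezoelectric model at frequency $\omega>0$ can be written with
\[
T=\begin{pmatrix}K_u-\omega^2M_u&F\\F^\top&-K_e\end{pmatrix},\qquad
W=\begin{pmatrix}\omega c_VM_u+c_HK_u&0\\0&c_DK_e\end{pmatrix},
\]
where $M_u,K_e\succ0$, $K_u\succeq0$, $c_V,c_D>0$ and $c_H\ge0$. Then \eqref{eq:blocks} holds with $\gamma=0$ and $\beta=\omega/c_V$. The resulting factor depends only on $\omega/c_V$. It is independent of the mesh, the coupling $F$, the constants $c_H$ and $c_D$, and the distance from $\omega$ to a resonance.
\end{example}

\section{Conclusion}

We have sharpened the LHSS convergence bound and extended the method to any nonsingular real symmetric matrix $T+V$. When only the extreme eigenvalues of $T^{-1}W$ are known, a scalar rotation attains the optimal dimension-independent factor among all real splitting methods. When a suitable partition is known, an indefinite rotation removes the dependence on the small eigenvalues of $T$, and its factor is optimal in the same sense for block diagonal $W$. We have not determined whether Theorem~\ref{thm:block} is optimal for $\gamma>0$, and the analysis assumes exact inner solves.

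\begin{thebibliography}{99}

\bibitem{AGZ} G. W. Anderson, A. Guionnet and O. Zeitouni, \emph{An Introduction to Random Matrices}, Cambridge University Press, 2010.

\bibitem{APS} O. Axelsson, M. Pourbagher and D. K. Salkuyeh, Efficient iteration methods for complex systems with an indefinite matrix term, \emph{Calcolo} 59 (2022).

\bibitem{MHSS} Z.-Z. Bai, M. Benzi and F. Chen, Modified HSS iteration methods for a class of complex symmetric linear systems, \emph{Computing} 87 (2010), 93--111.

\bibitem{PMHSS} Z.-Z. Bai, M. Benzi and F. Chen, On preconditioned MHSS iteration methods for complex symmetric linear systems, \emph{Numer. Algorithms} 56 (2011), 297--317.

\bibitem{HSS} Z.-Z. Bai, G. H. Golub and M. K. Ng, Hermitian and skew-Hermitian splitting methods for non-Hermitian positive definite linear systems, \emph{SIAM J. Matrix Anal. Appl.} 24 (2003), 603--626.

\bibitem{BG} M. Benzi and G. H. Golub, A preconditioner for generalized saddle point problems, \emph{SIAM J. Matrix Anal. Appl.} 26 (2004), 20--41.

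\bibitem{BHSW} M. Braverman, E. Hazan, M. Simchowitz and B. Woodworth, The gradient complexity of linear regression, in \emph{Proc. COLT}, 2020.

\bibitem{CEMMU} C. Chen, E. N. W. Epperly, M. W. Mahoney, R. A. Meyer and J. Urschel, A new angle on matrix-vector complexity, arXiv:2611.31955, 2026.

\bibitem{DS} K. R. Davidson and S. J. Szarek, Local operator theory, random matrices and Banach spaces, in \emph{Handbook of the Geometry of Banach Spaces}, Vol. I, North-Holland, 2001, 317--366.

\bibitem{DEM} M. Derezi\'nski, E. N. Epperly and R. A. Meyer, The matrix-vector complexity of $Ax=b$, in \emph{Proc. COLT}, 2026; arXiv:2602.04842.

\bibitem{GV} G. H. Golub and R. S. Varga, Chebyshev semi-iterative methods, successive overrelaxation iterative methods, and second order Richardson iterative methods, Parts I and II, \emph{Numer. Math.} 3 (1961), 147--168.

\bibitem{PGSOR} D. Hezari, V. Edalatpour and D. K. Salkuyeh, Preconditioned GSOR iterative method for a class of complex symmetric system of linear equations, \emph{Numer. Linear Algebra Appl.} 22 (2015), 761--776.

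\bibitem{Janson} S. Janson, \emph{Gaussian Hilbert Spaces}, Cambridge University Press, 1997.

\bibitem{MS} M. Makhdomi and D. K. Salkuyeh, A variant of the block preconditioner for indefinite complex symmetric linear systems, arXiv:2608.29985, 2026.

\bibitem{Nem} A. S. Nemirovsky, Information-based complexity of linear operator equations, \emph{J. Complexity} 8 (1992), 153--175.

\bibitem{GSOR} D. K. Salkuyeh, D. Hezari and V. Edalatpour, Generalized SOR iterative method for a class of complex symmetric linear system of equations, arXiv:1403.5902; journal version in \emph{Int. J. Comput. Math.} 92 (2015), 802--815.

\bibitem{Shamir} O. Shamir, A simple complexity lower bound for solving $Ax=b$, arXiv:2609.10874, 2026.

\bibitem{SER} M. Simchowitz, A. El Alaoui and B. Recht, Tight query complexity lower bounds for PCA via finite sample deformed Wigner law, in \emph{Proc. STOC}, 2018.

\bibitem{Vanderbei} R. J. Vanderbei, Symmetric quasidefinite matrices, \emph{SIAM J. Optim.} 5 (1995), 100--113.

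\bibitem{ZW} Y. Zhang and Z.-Q. Wang, Lopsided HSS iterative method and preconditioner for a class of complex symmetric linear system, arXiv:2511.21393, 2025.

\end{thebibliography}

\appendix

\section{Proof of Lemma \ref{lem:posterior}}

\begin{proof}
We use induction on $j$, starting from $\Delta_0=1$. Condition on the first $j$ answers. Let the columns of $U\in\R^{n\times d}$ be the chosen basis of $\mathcal U_j^\perp$, and write $Y=Y_j$. Then $Z=Z_0+UYU^\top$ with $Z_0$ fixed. The next system \eqref{eq:queryZ} takes the form
\begin{equation}\label{eq:reduced}
(\hat P+\hat QY\hat R)\hat y=\hat h,\qquad \hat y=(y,w),\qquad \hat R\hat y=U^\top w,
\end{equation}
with fixed $\hat P,\hat Q,\hat R,\hat h$. Its answer is equivalent to the pair $(\hat y,Y\hat R\hat y)$.

If $\det(\hat P+\hat QY\hat R)$ vanishes identically in $Y$, the answer is known in advance and nothing changes. Otherwise the matrix is almost surely nonsingular, and $(\hat P\ \ \hat Q)$ has full row rank. The pairs $(\hat y,g)$ with $\hat P\hat y+\hat Qg=\hat h$ then form an affine space of dimension $d$. Choose affine coordinates $t\in\R^d$ on this space, and write
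\[
\hat R\hat y=a(t)=a_0+B_1t,\qquad g=g(t)=g_0+B_2t .
\]
The solutions of \eqref{eq:reduced} correspond bijectively to the solutions of the square system $Ya(t)=g(t)$. Hence $D(Y)=YB_1-B_2$ is nonsingular exactly when the matrix in \eqref{eq:reduced} is. The answer is equivalent to the value of the rational function $t(Y)=D(Y)^{-1}(g_0-Ya_0)$, whose derivative in a symmetric direction $E$ is
\begin{equation}\label{eq:derivative}
-D(Y)^{-1}E\,a(t(Y)).
\end{equation}

If $a(t(Y))$ vanishes identically, then $t(Y)$ is constant and $\mathcal U_{j+1}=\mathcal U_j$, so again nothing changes. Otherwise $a=a(t(Y))\ne0$ almost surely. The map $E\mapsto Ea$ is then onto $\R^d$, and its normal Jacobian $\mathcal J(a)>0$ depends only on $a$. By \eqref{eq:derivative}, the normal Jacobian of $Y\mapsto t(Y)$ is $\mathcal J(a)/|\det D(Y)|$. Since $a$ is constant on each level set of this map, the coarea formula shows that the law of $Y$ given $t(Y)=t$ has a density proportional to
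\[
|\Delta_j(Y)\det D(Y)|\exp(-\nu\tr Y^2/4)
\]
with respect to Lebesgue measure on the affine space $\{Y:Ya(t)=g(t)\}$.

Let the columns of $U'$ be an orthonormal basis of $a(t)^\perp$. This affine space consists of the matrices $Y^\circ+U'Y'U'^\top$, where $Y'$ is an arbitrary symmetric matrix and $Y^\circ$ is fixed with $U'^\top Y^\circ U'=0$. Here $Y'$ represents $Y_{j+1}$, and $\tr Y^2=\tr (Y^\circ)^2+\tr Y'^2$.

The polynomial $\det D(Y)$ has order at most one, because $\operatorname{rank}(EB_1)\le\operatorname{rank}E$. Orders add under multiplication, and they do not increase under the substitution $Y=Y^\circ+U'Y'U'^\top$. So the restriction $\Delta_{j+1}$ of $\Delta_j\det D$ has order at most $j+1$. It is almost surely a nonzero polynomial, since it is almost surely nonzero at the actual matrix.
\end{proof}

\section{Proof of Lemma \ref{lem:isotropy}}

\begin{proof}
We adapt the standard Schur complement argument for the resolvent \cite[Chapter 2]{AGZ} to the weighted law. Write $\Pr_0$ and $\mathbb E_0$ for unweighted Gaussian probability and expectation.

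A real polynomial $\Delta$ of degree at most $D$ in Gaussian variables satisfies the hypercontractive inequality $\|\Delta\|_{L^4}\le3^{D/2}\|\Delta\|_{L^2}$ \cite[Chapter 5]{Janson}. H\"older's inequality $\|\Delta\|_{L^2}\le\|\Delta\|_{L^1}^{1/3}\|\Delta\|_{L^4}^{2/3}$ then gives $\|\Delta\|_{L^2}\le3^D\|\Delta\|_{L^1}$. By the Cauchy--Schwarz inequality, for $\Delta\ne0$ and every event $\mathcal B$,
\begin{equation}\label{eq:tilt}
\frac{\mathbb E_0\big[|\Delta|\mathbf 1_{\mathcal B}\big]}{\mathbb E_0|\Delta|}\le3^D\,{\Pr}_0(\mathcal B)^{1/2}.
\end{equation}

Condition on the first $j$ answers. By Lemma~\ref{lem:posterior}, the matrix $Y=Y_j$, of size $d\in[n-L,n]$, has the Gaussian law weighted by $|\Delta_j|$. Fix a real unit vector $e$. The Gaussian law and the order of a polynomial are invariant under orthogonal changes of basis, so we may take $e$ as the first basis vector. Write
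\[
Y=\begin{pmatrix}a&v^\top\\v&Y'\end{pmatrix},\qquad \Gamma'=(Y'-zI)^{-1},\qquad \eta=|\im z|,
\]
so that
\begin{equation}\label{eq:schur}
e^\top\Gamma_j(z)e=\frac1{a-z-v^\top\Gamma'v}.
\end{equation}
The polynomial $\Delta_j$ has total degree at most $Ln$. For fixed $Y'$, its degree in $(a,v)$ is at most $2L$, because a change of the first row and column has rank at most two. Fix $\delta>0$. We bound the probabilities of two events.

Let $\mathcal B_1$ be the event $|\nu^{-1}\tr\Gamma'-m(z)|>\delta$. Since $(d-1)/\nu\to1$, Wigner's theorem gives $\mathbb E_0\,\nu^{-1}\tr\Gamma'\to m(z)$. Under $\Pr_0$, the matrix $\sqrt{\nu/2}\,Y'$ is a standard Gaussian vector for the Frobenius inner product. As a function of this vector, $\nu^{-1}\tr\Gamma'$ has Lipschitz constant at most $\sqrt2/(\nu\eta^2)$. A real $1$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $t$ with probability at most $2e^{-t^2/2}$. Applying this to the real and imaginary parts gives $\Pr_0(\mathcal B_1)\le4e^{-c'n^2}$ for large $n$, where $c'>0$ depends only on $\delta$ and $z$. By \eqref{eq:tilt}, the weighted probability of $\mathcal B_1$ is at most $2\cdot3^{Ln}e^{-c'n^2/2}$, which tends to zero.

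Let $\mathcal B_2$ be the event $|a-v^\top\Gamma'v+\nu^{-1}\tr\Gamma'|>\delta$. For fixed $Y'$, the Gaussian second moment of this quantity is
\[
\frac2\nu+\frac{2\|\Gamma'\|_F^2}{\nu^2}\le\frac{2(1+\eta^{-2})}{\nu}.
\]
Under the weighted law and given $Y'$, the pair $(a,v)$ is Gaussian weighted by the modulus of a polynomial of degree at most $2L$, which is almost surely nonzero. Chebyshev's inequality and \eqref{eq:tilt} bound the weighted probability of $\mathcal B_2$ by $9^L\delta^{-1}\sqrt{2(1+\eta^{-2})/\nu}$, which also tends to zero.

Since $\delta$ is arbitrary, \eqref{eq:schur} shows that $e^\top\Gamma_j(z)e$ converges in probability to $1/(-z-m(z))=m(z)$. The bounds are uniform in $e$, in the answers and in the method. Apply this to the vectors $e_i$ of an orthonormal basis of $\mathcal G$ and to the vectors $(e_i+e_l)/\sqrt2$ with $i\ne l$. Their number is bounded, so the compression of $\Gamma_j(z)-m(z)I$ to $\mathcal G+\iu\mathcal G$ has norm $o(1)$. This is \eqref{eq:iso1}. Finally, \eqref{eq:iso2} follows from \eqref{eq:iso1} at $z$ and $\bar z$, from \eqref{eq:m}, and from the identity
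\[
\Gamma_j(z)^*\Gamma_j(z)=\frac{\Gamma_j(z)-\Gamma_j(\bar z)}{z-\bar z}.\qedhere
\]
\end{proof}

\end{document}
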